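\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bhV}{\widehat{\mathbf{V}}}
\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bhx}{\widehat{\mathbf{x}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Frob}{\mathrm{F}}
\newcommand{\fl}{\mathrm{fl}}

\newtheorem{theorem}{Theorem}[section]
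\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Pseudospectral GMRES bounds from three-term recurrences\\
and a logarithmic number of global reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article introduces a randomized Krylov solver for general nonsymmetric matrices that never orthogonalizes a long vector. For a Krylov dimension $m=2^L$ it stores $\mathcal O(1)$ vectors of length $n$, performs at most $5m+3L$ products with the matrix, and needs only $L+1$ global reductions. The basis comes from a three-term recurrence that is learned from random sketches and whose length doubles after each reduction.

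We prove that, for every matrix of norm at most one, the relative residual is, with probability at least $1-\delta$, at most twice the classical $\eta$-pseudospectral bound for $m$ steps of full GMRES, plus $2\tau$, where $\tau$ is a prescribed tolerance. Nothing is assumed about normality, about the conditioning of a basis, or about near-breakdowns. Operations on long vectors may carry worst-case rounding errors and need $\mathcal O(\log(nm/(\eta\delta\tau)))$ bits. The small computations on the sketches are assumed exact. The constant in the precision bound is very large, so the result is of a theoretical nature. The same process yields an enclosure of the spectrum.
\end{abstract}

\section{Introduction}

Let $\bA\in\CC^{n\times n}$ be a large matrix, scaled so that $\|\bA\|\le1$, and let $m\ll n$. We consider the solution of $\bA\bx=\bb$ in a Krylov space of dimension $m$. The GMRES method attains the optimal residual norm
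\[
\min\{\|p(\bA)\bb\|:\ \deg p\le m,\ p(0)=1\}.
\]
It pays for this with $m$ stored vectors, $\mathcal O(nm^2)$ flops of orthogonalization, and at least one global reduction per step. By the theorem of Faber and Manteuffel~\cite{FM}, the orthogonal basis cannot in general be generated by a short recurrence.

Balabanov and Grigori~\cite{RGS,RBGS} showed that it suffices to orthogonalize a random sketch of the basis. Their randomized block Gram--Schmidt process halves the flops and can be run with one reduction per block. In~\cite{RBGS} they combine it with the $s$-step approach~\cite{Hoemmen}, in which each block is generated by a polynomial recurrence. The number of reductions is then about $m/s$, and $s$ is limited by the conditioning of the polynomial basis. They name two directions for further work: an asymptotic reduction of the cost, and the use of sketching in methods with short recurrences.

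The obstacle in both directions is the choice of the recurrence. The sketched GMRES method of Nakatsukasa and Tropp~\cite{NT} accepts any cheaply generated basis, and in exact arithmetic the monomial basis and a single reduction would do. In finite precision, however, a good residual polynomial may have exponentially large coefficients in the given basis, and then it is out of reach. Accordingly, the analyses of sketched and $s$-step GMRES in~\cite{BCM,CM,YHBS} contain hypotheses on the conditioning of the generated vectors.

In this paper we show that a suitable recurrence can be found for every matrix, with a block length that \emph{doubles} after each reduction while the precision stays fixed. We call the procedure the randomized doubling (RD) process. Let $\Lambda_\eta$ be the $\eta$-pseudospectrum of $\bA$, and let $m$ be a power of two. Our main result, Theorem~\ref{thm:gmres}, states that with probability at least $1-\delta$ the computed solution satisfies
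\begin{equation}\label{eq:main}
\|\bb-\bA\bhx\|\ \le\ \min_{\deg p\le m,\ p(0)=1}\Big(2\,\|p(\bA)\bb\|+\tau\big(1+\max_{z\in\Lambda_\eta}|p(z)|\big)\|\bb\|\Big).
\end{equation}
The method uses $\mathcal O(1)$ long vectors, $\mathcal O(m)$ products with $\bA$, and $\log_2m+1$ global reductions. It needs neither $\bA^*$ nor any spectral information beyond the scaling. The bound~\eqref{eq:main} contains, up to a factor of two and a term of order $\tau$, the pseudospectral bound for GMRES, whatever the shape of $\Lambda_\eta$. For small enough $\eta$ it contains the field-of-values bound in the same sense.

The result has three restrictions. First, as in~\cite{RBGS} we separate operations on long vectors from small operations on sketches, but we treat the latter as exact. Second, the $\mathcal O(\log(nm/(\eta\delta\tau)))$ bits required for the long vectors hide a constant far too large for hardware formats. Third, \eqref{eq:main} compares with GMRES only through polynomials that are not huge on $\Lambda_\eta$. A restriction of this type is familiar from the finite precision theory of the Hermitian Lanczos method~\cite{Greenbaum,MMS}, where polynomials are measured on a neighborhood of the spectrum. One may read~\eqref{eq:main} as a guarantee of that kind for non-Hermitian matrices.

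The closest earlier methods are hybrid iterations~\cite{Manteuffel,NRT}, which learn a polynomial and then apply it cheaply, and Newton-basis GMRES~\cite{BHR}, which takes Ritz values as shifts. Growing block lengths were proposed in~\cite{IE}. We know of no earlier guarantee for general matrices that combines a GMRES-type bound with bounded storage, logarithmically many reductions and logarithmic precision. Several of our tools are borrowed. Sets are recovered from Christoffel functions in~\cite{GPSS}, zeros of random polynomials are related to Fekete points in~\cite{SS}, and random starting vectors are used against exact Lanczos breakdown in~\cite{Joubert}. The last stage of our solver is a damped form of sketched GMRES~\cite{NT}, with a second pass as in~\cite{GS}.

The article is organized as follows. The rest of this section fixes notation and recalls random sketching. Section~\ref{sec:process} presents the RD process, and Section~\ref{sec:stability} analyzes its stability. Section~\ref{sec:krylov} applies it to linear systems and eigenvalue problems. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes.

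\subsection{Preliminaries}

Vectors and matrices are written in bold. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_\Frob$. Computed quantities carry a hat or are written $\fl(\cdot)$. Arithmetic is complex even when $\bA$ is real. A standard Gaussian variable is complex, with density $\pi^{-1}e^{-|z|^2}$.

We write $\cP_d$ for the space of polynomials in $t$ of degree \emph{less than} $d$, and $\|p\|_K=\max_{z\in K}|p(z)|$. The divided difference $p[z,t]=(p(t)-p(z))/(t-z)$ is a symmetric polynomial in $z$ and $t$. The closed disc of radius $h$ about the origin is $D_h$. The pseudospectra
\[
\Lambda_\epsilon=\{z\in\CC:\ \sigma_{\min}(z\bI-\bA)\le\epsilon\}
\]
satisfy $\Lambda_\epsilon+D_h\subset\Lambda_{\epsilon+h}$ and $\Lambda_\epsilon\subset D_{1+\epsilon}$; see~\cite{TE}.

The input parameters are $m=2^L$ with $L\ge1$, a level $\eta\in(0,1/2]$, a tolerance $\tau\in(0,1)$, and a failure probability $\delta\in(0,1)$. We set
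\begin{equation}\label{eq:param}
Z=\frac{100\,nm}{\eta\delta\tau},\qquad h=\frac{\eta}{10m},\qquad \lambda=Z^{-12},\qquad \mu=Z^{-62},
\end{equation}
and, for $0\le\ell\le L$,
\[
d_\ell=2^\ell+2,\qquad R_\ell=6\cdot2^\ell-4,\qquad \epsilon_\ell=(4\ell+1)h .
\]
The following inequalities will be used without comment:
\[
Z\ge400n,\qquad d_\ell\le Z/100,\qquad h^{-1}\le Z/10,\qquad 2\le R_\ell\le Z/10,\qquad \epsilon_L+h\le\eta,\qquad L+1\le m.
\]

\subsection{Random sketching}

A matrix $\bTheta\in\mathbb R^{k\times n}$ \emph{embeds} a subspace of $\CC^n$ if $\frac12\|\bx\|^2\le\|\bTheta\bx\|^2\le\frac32\|\bx\|^2$ for all $\bx$ in it. We draw $\bTheta$ from any distribution that embeds each fixed complex subspace of dimension at most $6m$ with probability at least $1-\delta/(2m)$. By taking real and imaginary parts, an oblivious embedding for real subspaces of dimension $12m$ suffices. For example, the subsampled randomized Hadamard transform (SRHT) needs
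\[
k=\mathcal O\big((m+\log(n/\delta))\log(m/\delta)\big)
\]
rows and costs $\mathcal O(n\log n)$ flops per vector~\cite{Tropp,RBGS}.

On a distributed machine a sketch is a sum of local contributions. The sketches of many vectors can therefore be accumulated locally and summed in one \emph{global reduction}. As usual, the communication inside a product with $\bA$ is not counted.

\section{RD process}\label{sec:process}

The process maintains a small model of the pseudospectrum. A \emph{grid} of size $d$ consists of distinct nodes $z_1,\dots,z_d\in\CC$ and weights $w_1,\dots,w_d>0$. It defines a norm on $\cP_d$,
\[
\|p\|_*=\Big(\sum_{i=1}^d w_i^2|p(z_i)|^2\Big)^{1/2}.
\]
One round turns the grid into a recurrence, runs the recurrence on three random vectors, and extracts from the sketches a grid of size $2(d-1)$. This is summarized in Algorithm~\ref{alg:RD}. Only step~2 involves long vectors.

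\begin{algorithm}[ht]
\caption{RD process}\label{alg:RD}
\begin{algorithmic}
\State \textbf{Given:} $\bA$ with $\|\bA\|\le1$, and parameters $m=2^L$, $\eta$, $\tau$, $\delta$.
\State \textbf{Output:} a grid of size $m+2$ and a three-term recurrence for a basis of $\cP_{m+2}$.
\State Draw a standard Gaussian $\bG\in\CC^{n\times3}$. Take the cube roots of unity, with unit weights, as the grid.
\For{$\ell=0:L-1$, with $d=d_\ell$,}
\State 1. Compute a random recurrence for the grid (Section~\ref{sec:rec}).
\State 2. Run \eqref{eq:run} on $\bG$ up to $\bhV_{d-1}$, sketching each block with a newly drawn $\bTheta$. \Comment{one reduction}
\State 3. Compute orthonormal polynomials $q_0,\dots,q_{d-1}$ for the norm \eqref{eq:N}.
\State 4. Replace the grid by the zeros of the two polynomials \eqref{eq:P}, with weights $1/\kappa$.
\EndFor
\State 5. Compute a random recurrence for the last grid.
\end{algorithmic}
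\end{algorithm}

\subsection{The recurrence in steps 1--2}\label{sec:rec}

Orthonormal polynomials for $\|\cdot\|_*$ have no short recurrence in general. We use a random bilinear form instead. Draw independent standard Gaussians $\gamma_1,\dots,\gamma_d$ and put
\[
\cL(f)=\sum_{i=1}^d\gamma_iw_i^2f(z_i).
\]
Let $\varphi_0,\dots,\varphi_{d-1}$ be polynomials with $\deg\varphi_j=j$, $\cL(\varphi_j^2)=1$ and $\cL(\varphi_i\varphi_j)=0$ for $i\ne j$. There is no complex conjugation, so multiplication by $t$ is symmetric for this form. Hence, for $0\le j\le d-2$,
\begin{equation}\label{eq:rec}
t\varphi_j=\beta_{j+1}\varphi_{j+1}+\alpha_j\varphi_j+\beta_j\varphi_{j-1},\qquad
\alpha_j=\cL(t\varphi_j^2),\quad \beta_{j+1}=\cL(t\varphi_j\varphi_{j+1})\neq0,
\end{equation}
with $\beta_0=0$. To \emph{run the recurrence} on a block $\bB$ with $n$ rows means to compute
\begin{equation}\label{eq:run}
\bhV_0=\fl(\varphi_0\bB),\qquad
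\bhV_{j+1}=\fl\Big(\frac1{\beta_{j+1}}\fl(\bA\bhV_j)-\frac{\alpha_j}{\beta_{j+1}}\bhV_j-\frac{\beta_j}{\beta_{j+1}}\bhV_{j-1}\Big).
\end{equation}
All coefficients are known in advance, so a run needs no inner product. All blocks of a run are sketched with the same $\bTheta$ and are discarded two steps after they are formed. For $p=\sum_jc_j\varphi_j$ we define
\[
\cS p=\sum_jc_j\,\fl(\bTheta\bhV_j).
\]
This is the available approximation of $\bTheta p(\bA)\bB$.

\subsection{The new grid in steps 3--4}\label{sec:grid}

For $p\in\cP_d$ let
\[
n_1(p)=\|\cS p\|_\Frob,\qquad
n_2(p)=\Big(\sum_{i=1}^dw_i^2\,n_1(p[z_i,\cdot])^2\Big)^{1/2},\qquad
N_0(p)^2=n_1(p)^2+\lambda^2n_2(p)^2+\lambda^2\|p\|_*^2,
\]
and
\begin{equation}\label{eq:N}
N(p)^2=\frac1d\sum_{j=1}^dN_0\big(p(\,\cdot+2he^{2\pi\mathrm ij/d})\big)^2 .
\end{equation}
The term $n_1$ detects the eigenvalues, and the term $n_2$ detects the pseudo-eigenvalues created by nonnormality. The last term of $N_0$ dominates the rounding errors. The average in~\eqref{eq:N} thickens the detected set, which keeps the next recurrence stable. The norm $N$ comes from an inner product. A small QR factorization therefore gives $N$-orthonormal polynomials $q_0,\dots,q_{d-1}$ with $\deg q_j=j$. Their Christoffel kernel is
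\begin{equation}\label{eq:kappa}
\kappa(z)=\sum_{j<d}|q_j(z)|^2=\max_{0\ne p\in\cP_d}\frac{|p(z)|^2}{N(p)^2}.
\end{equation}

In step 4 we draw two independent copies $P_1,P_2$ of
\begin{equation}\label{eq:P}
P=q_{d-1}+Z^{-1}\sum_{j<d}\xi_jq_j ,
\end{equation}
where the $\xi_j$ are independent standard Gaussians. The new nodes $z_i'$ are the $2(d_\ell-1)=d_{\ell+1}$ zeros of $P_1P_2$, and the new weights are $w_i'=1/\kappa(z_i')$. The zeros of $P$ are the eigenvalues of the Arnoldi matrix of $N$ with a randomly modified last column. Randomized Ritz values have the same form~\cite{GKSS}.

\section{Stability analysis}\label{sec:stability}

\subsection{Assumptions}

\begin{assumptions}\label{ass}
For blocks with $n$ rows and scalars $a,a',a''$ we have
\begin{gather*}
\|\fl(\bA\bV)-\bA\bV\|_\Frob\le u\|\bV\|_\Frob,\qquad
\|\fl(\bTheta\bV)-\bTheta\bV\|_\Frob\le u\|\bV\|_\Frob,\\
\|\fl(a\bV+a'\bV'+a''\bV'')-(a\bV+a'\bV'+a''\bV'')\|_\Frob\le u\big(|a|\|\bV\|_\Frob+|a'|\|\bV'\|_\Frob+|a''|\|\bV''\|_\Frob\big),
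\end{gather*}
where $u\le Z^{-400}$. The blocks computed by~\eqref{eq:run} do not depend on the matrix $\bTheta$ drawn to sketch them. Computations that involve no long vector are exact.
\end{assumptions}

The three inequalities hold in standard floating-point arithmetic without underflow or overflow, with $u$ equal to the unit roundoff times a low-degree polynomial in $n$. They allow for rounding the scalars and $\bG$ to working precision. Thus $\mathcal O(\log Z)$ bits suffice. The independence condition is automatic, because $\bTheta$ does not enter~\eqref{eq:run}. No probabilistic model of rounding is used. We have not tried to reduce the exponent $400$.

\subsection{Stability guarantees of the RD process}

The analysis rests on one invariant: the grid norm lies between the maximum norms on two pseudospectra.

\begin{definition}\label{def:adapted}
A grid of size $d_\ell$ is \emph{adapted at level $\ell$} if $|z_i|\le R_\ell$ for all $i$ and, for all $p\in\cP_{d_\ell}$,
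\begin{subequations}
\begin{align}
\|p\|_{\Lambda_\mu+D_h}&\le Z^{50}\|p\|_*,\label{eq:A1}\\
\|p\|_*&\le Z^{11}\|p\|_{\Lambda_{\epsilon_\ell}}.\label{eq:A2}
\end{align}
\end{subequations}
\end{definition}

It is essential that the two exponents do not depend on $\ell$. Doubling the degree essentially squares the gap between two such bounds. The sketches taken in the next round measure $\bA$ again and remove this loss, so it does not accumulate. The next three propositions follow one round.

\begin{proposition}\label{prop:rec}
Consider any grid of size $d=d_\ell$ with $|z_i|\le R_\ell$. With probability at least $1-1/Z$, the polynomials $\varphi_j$ exist and, for all $j$ and all $p=\sum_jc_j\varphi_j$,
\begin{equation}\label{eq:cond}
Z^{-3}\|\bc\|\le\|p\|_*\le Z^2\|\bc\|,\qquad |\alpha_j|,|\beta_j|\le Z^5/1000 .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:round}
Let Assumptions~\ref{ass} hold, let the grid be adapted at level $\ell$, and let~\eqref{eq:cond} hold. Run the recurrence on any block $\bB$ up to $\bhV_{d'-1}$, where $d'\le d_\ell$. Then for all $p=\sum_jc_j\varphi_j\in\cP_{d'}$, the recursively accumulated sum satisfies
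\begin{equation}\label{eq:eval}
\Big\|\fl\Big(\sum_jc_j\bhV_j\Big)-p(\bA)\bB\Big\|_\Frob\le Z^{-20}\|\bB\|_\Frob\|p\|_* .
\end{equation}
If $\bTheta$ embeds the span of the columns of the $\bhV_j$, then also
\begin{equation}\label{eq:sk}
0.7\,\|p(\bA)\bB\|_\Frob-Z^{-20}\|\bB\|_\Frob\|p\|_*\le\|\cS p\|_\Frob\le1.25\,\|p(\bA)\bB\|_\Frob+Z^{-20}\|\bB\|_\Frob\|p\|_* .
\end{equation}
\end{proposition}

We call $\bG$ \emph{admissible} if $\|\bG\|_\Frob\le Z$ and if for each $z\in\Lambda_\mu$ there is a unit vector $\by$ with
\begin{equation}\label{eq:adm}
\|\by^*(\bA-z\bI)\|\le2\mu,\qquad \|\by^*\bG\|\ge Z^{-21}.
\end{equation}

\begin{proposition}\label{prop:double}
Consider round $\ell<L$ of Algorithm~\ref{alg:RD}. Suppose that the grid is adapted at level $\ell$, that $\bG$ is admissible, and that~\eqref{eq:sk} holds on $\cP_{d_\ell}$ for $\bB=\bG$. Then
\begin{subequations}
\begin{align}
\kappa(z)&\le Z^{43}&&\text{for all } z\in\Lambda_\mu+D_{2h},\label{eq:K1}\\
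|p(z)|&\le Z^3\kappa(z)^{1/2}\|p\|_{\Lambda_{\epsilon_\ell+3h}}&&\text{for all } z\in\CC,\ p\in\cP_{d_\ell}.\label{eq:K2}
\end{align}
\end{subequations}
Moreover, with probability at least $1-1/Z$ over step 4, the new grid is adapted at level $\ell+1$.
\end{proposition}

Together they give the following guarantee. It says that one block of length $m$ represents, with moderate coefficients, every polynomial of moderate size on $\Lambda_\eta$.

\begin{theorem}\label{thm:basis}
Let $\|\bA\|\le1$ and let Assumptions~\ref{ass} hold. With probability at least $1-\delta+\delta/(2m)$, the hypotheses of Proposition~\ref{prop:double} hold in every round of Algorithm~\ref{alg:RD}, the last grid is adapted at level $L$, and its recurrence satisfies~\eqref{eq:cond}. On this event, for every $\bb\in\CC^n$ and every $p=\sum_jc_j\varphi_j$ of degree at most $m$, a run on $\bb$ gives
\[
\|\bc\|\le Z^{14}\|p\|_{\Lambda_\eta},\qquad
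\Big\|\fl\Big(\sum_jc_j\bhV_j\Big)-p(\bA)\bb\Big\|\le Z^{-9}\|p\|_{\Lambda_\eta}\|\bb\| .
\]
\end{theorem}

The proofs of these four statements are given in Section~\ref{sec:proofs}.

\section{Randomized Krylov methods with short recurrences}\label{sec:krylov}

\subsection{Linear systems: the RD-GMRES method}

Once the recurrence is known, a system with $\bb\neq\mathbf 0$ is solved by one damped sketched least-squares problem, as shown in Algorithm~\ref{alg:gmres}.

\begin{algorithm}[ht]
\caption{RD-GMRES}\label{alg:gmres}
\begin{algorithmic}
\State \textbf{Given:} $\bA$ with $\|\bA\|\le1$, $\bb\ne\mathbf 0$, and parameters $m=2^L$, $\eta$, $\tau$, $\delta$.
\State \textbf{Output:} an approximate solution $\bhx$.
\State 1. Obtain a grid and a recurrence from Algorithm~\ref{alg:RD}. \Comment{$L$ reductions}
\State 2. Run \eqref{eq:run} on $\bb$ up to $\bhV_m$, sketching each vector with a newly drawn $\bTheta$. \Comment{one reduction}
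\State 3. Find the minimizer $f=\sum_{j<m}c_j\varphi_j$ over $\cP_m$ of
\State \qquad $J(f)=\big(\|\cS(1-tf)\|^2+Z^{-30}\,\|\cS1\|^2\,\|f\|_*^2\big)^{1/2}$.
\State 4. Run \eqref{eq:run} on $\bb$ again and accumulate $\bhx=\fl\big(\sum_{j<m}c_j\bhV_j\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gmres}
Let $\bA\in\CC^{n\times n}$ be any matrix with $\|\bA\|\le1$, let $\bb\ne\mathbf 0$, and let $m=2^L$. Algorithm~\ref{alg:gmres} stores $\mathcal O(1)$ vectors of length $n$, performs at most $5m+3L$ products of $\bA$ with a vector, and performs $L+1$ global reductions. Under Assumptions~\ref{ass}, with probability at least $1-\delta$,
\[
\|\bb-\bA\bhx\|\le2\,\|p(\bA)\bb\|+\tau\big(1+\|p\|_{\Lambda_\eta}\big)\|\bb\|
\]
holds simultaneously for all polynomials $p$ of degree at most $m$ with $p(0)=1$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

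With the SRHT, the remaining work on long vectors is $\mathcal O(nm\log n)$ flops. The sketches take $\mathcal O(km)$ numbers. The small computations are dense factorizations, eigenvalue problems and manipulations of polynomials, of sizes polynomial in $m$ and $k$. Step 1 does not involve $\bb$, so each further right-hand side costs fewer than $2m$ products and one reduction.

For a compact set $K$, let $E_m(K)=\min\{\|p\|_K:\deg p\le m,\ p(0)=1\}\le1$.

\begin{corollary}\label{cor:bounds}
On the event of Theorem~\ref{thm:gmres} the following statements hold.
\begin{enumerate}
\item[(a)] If $|\partial\Lambda_\eta|$ denotes the length of the boundary of $\Lambda_\eta$, then
\[
\frac{\|\bb-\bA\bhx\|}{\|\bb\|}\le2\,\frac{|\partial\Lambda_\eta|}{2\pi\eta}\,E_m(\Lambda_\eta)+2\tau .
\]
\item[(b)] If a compact convex set $K$ contains the field of values of $\bA$, and $\eta\le\operatorname{diam}(K)/(8m^2)$, then
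\[
\frac{\|\bb-\bA\bhx\|}{\|\bb\|}\le2(1+\sqrt2)\,E_m(K)+3\tau .
\]
\item[(c)] If the residual polynomial of $m$ steps of exact GMRES is bounded by $M$ on $\Lambda_\eta$, then $\|\bb-\bA\bhx\|$ is at most twice the GMRES residual norm plus $\tau(1+M)\|\bb\|$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (c) is immediate. Part (a) follows from Trefethen's bound $\|p(\bA)\|\le|\partial\Lambda_\eta|\,\|p\|_{\Lambda_\eta}/(2\pi\eta)$; see~\cite{TE}. For (b), we have $\|p(\bA)\|\le(1+\sqrt2)\|p\|_K$ by~\cite{CP}, and $\Lambda_\eta\subset K+D_\eta$ by~\cite{TE}. Pommerenke's inequality~\cite{Pommerenke} for connected compact sets gives $\|p'\|_K\le em^2\|p\|_K/(2\operatorname{cap}K)$, and $\operatorname{cap}K\ge\operatorname{diam}(K)/4$. Taylor expansion about the points of $K$ then yields $\|p\|_{\Lambda_\eta}\le\exp(e/4)\|p\|_K\le2\|p\|_K$.
\end{proof}

\subsection{Eigenvalue problems: an enclosure of the spectrum}

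Let $\kappa$ be the kernel from the last round of Algorithm~\ref{alg:RD}, and let $\Sigma=\{z:\kappa(z)\le Z^{43}\}$. This set is available without further operations on long vectors.

\begin{corollary}
On the event of Theorem~\ref{thm:basis}, the set $\Sigma$ contains $\Lambda_\mu$, and hence every eigenvalue of $\bA$. Moreover, $\|p\|_\Sigma\le Z^{25}\|p\|_{\Lambda_\eta}$ for all $p$ of degree at most $m/2$. In particular, if a disc of radius $\rho$ contains $\Lambda_\eta$, then the concentric disc of radius $Z^{50/m}\rho$ contains $\Sigma$.
\end{corollary}
\begin{proof}
Use~\eqref{eq:K1} and~\eqref{eq:K2} with $\ell=L-1$. For the last claim take $p=(t-c)^{m/2}$, where $c$ is the center.
\end{proof}

\section{Proofs of propositions and theorems}\label{sec:proofs}

We begin with three deterministic lemmas.

\begin{lemma}\label{lem:dd}
If a polynomial satisfies $|p|\le M$ on $z+D_h$, then $|p[z,t]|\le(2M+|p(t)|)/h$ for all $t\in\CC$.
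\end{lemma}
\begin{proof}
For $|t-z|\ge h$ this follows from the definition. On the circle $|t-z|=h$ we have $|p[z,t]|\le2M/h$, and the maximum principle extends this bound to the disc.
\end{proof}

\begin{lemma}\label{lem:cauchy}
Let $0<\epsilon\le1$, and let $\bF(z)=\sum_jz^j\bF_j$ be a polynomial whose coefficients are blocks with $n$ rows. Then
\[
\Big\|\sum_j\bA^j\bF_j\Big\|_\Frob\le8\epsilon^{-2}\max_{z\in\Lambda_\epsilon}\|\bF(z)\|_\Frob .
\]
In particular, $\|p(\bA)\|\le8\epsilon^{-2}\|p\|_{\Lambda_\epsilon}$.
\end{lemma}
\begin{proof}
The function $\sigma(z)=\sigma_{\min}(z\bI-\bA)$ is $1$-Lipschitz. Hence $\chi=\min\{1,\max\{0,2-2\sigma/\epsilon\}\}$ satisfies $|\bar\partial\chi|\le1/\epsilon$ almost everywhere. It equals one near the spectrum and vanishes outside $\Lambda_\epsilon\subset D_2$. The Cauchy--Pompeiu formula gives
\[
\sum_j\bA^j\bF_j=\frac1\pi\int\bar\partial\chi(z)\,(\bA-z\bI)^{-1}\bF(z)\,\mathrm d^2z .
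\]
On the support of $\bar\partial\chi$, which has area at most $4\pi$, the resolvent has norm at most $2/\epsilon$.
\end{proof}

The third lemma says that the growth of polynomials of degree $r$ controls that of polynomials of degree $2r$. No regularity of the set is needed.

\begin{lemma}\label{lem:square}
Let $K\subset D_2$ be an infinite compact set and let $r\ge2$. Suppose that $|f(z)|\le U(z)\|f\|_K$ for all $z\in\CC$ and all $f$ of degree at most $r$. Then, for all $z\in\CC$ and all $p$ of degree at most $2r$,
\[
|p(z)|\le(4r/h)^2\,U(z)^2\,\|p\|_{K+D_h}.
\]
\end{lemma}
\begin{proof}
Taking $f=1$ shows that $U\ge1$, which settles the case $z\in K+D_h$. Let $t_1,\dots,t_r\in K$ maximize the modulus of the Vandermonde determinant. Let $\omega$ be the multiple of $\prod_i(t-t_i)$ with positive leading coefficient and $\|\omega\|_K=1$. By maximality, the Lagrange polynomials $\omega(t)/(\omega'(t_i)(t-t_i))$ are bounded by one on $K$. Since $\operatorname{diam}K\le4$, it follows that $|\omega'(t_i)|\ge1/4$. If $\operatorname{dist}(z,K)\ge h$, then
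\[
\frac1{|\omega(z)|}=\Big|\sum_i\frac1{\omega'(t_i)(z-t_i)}\Big|\le\frac{4r}h .
\]
The function $p/\omega^2$ is holomorphic outside $K$, including at infinity. By the maximum principle, $|p/\omega^2|\le(4r/h)^2\|p\|_{K+D_h}$ outside $K+D_h$. It remains to use $|\omega|\le U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
For $1\le j\le d$, the Cauchy--Binet formula gives
\[
H_j:=\det\big[\cL(t^{a+b})\big]_{0\le a,b<j}
=\sum_{|I|=j}\ \prod_{i\in I}\gamma_iw_i^2\prod_{i,i'\in I,\ i<i'}(z_i-z_{i'})^2 .
\]
The nodes are distinct. So for each $i$ we can write $H_j=a_{ij}\gamma_i+b_{ij}$, where $a_{ij}$ and $b_{ij}$ do not depend on $\gamma_i$, and $a_{ij}\ne0$ almost surely. In particular all $H_j$ are almost surely nonzero, and the $\varphi_j$ exist.

The logarithmic derivative of the determinant of a bilinear form does not depend on the basis. Evaluate it in the basis $\varphi_0,\dots,\varphi_{j-1}$, held fixed at the current value of $\gamma$, in which the matrix of the form is the identity. Jacobi's formula gives
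\[
T_{ij}:=w_i^2\sum_{a<j}\varphi_a(z_i)^2=\frac1{H_j}\frac{\partial H_j}{\partial\gamma_i}=\frac1{\gamma_i+b_{ij}/a_{ij}} .
\]
We now average over the single variable $\gamma_i$, as in the a priori resolvent bounds of localization theory~\cite{AM}. Its density is at most $1/\pi$, so $\mathbb P(|T_{ij}|>Z^2/2)\le4Z^{-4}$. Therefore, except with probability $4d^2Z^{-4}+de^{-Z^2}\le1/Z$, we have $|T_{ij}|\le Z^2/2$ and $|\gamma_i|\le Z$ for all $i,j$.

Let $\bPhi=[w_i\varphi_j(z_i)]\in\CC^{d\times d}$. The squares of its entries are $T_{i,j+1}-T_{ij}$, with $T_{i0}=0$. So the entries are bounded by $Z$, and $\|\bPhi\|\le dZ\le Z^2$. Orthonormality reads $\bPhi^{\mathrm T}\operatorname{diag}(\gamma_i)\bPhi=\bI$, so $\|\bPhi^{-1}\|\le Z^3$. Since $\|p\|_*=\|\bPhi\bc\|$, the first part of~\eqref{eq:cond} follows. Finally, by~\eqref{eq:rec}, each $|\alpha_j|$ and $|\beta_j|$ is at most $d\cdot Z\cdot R_\ell\cdot Z^2\le Z^5/1000$.
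\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
We first record two consequences of adaptedness. By Lemma~\ref{lem:cauchy} with $\epsilon=\mu$ and by~\eqref{eq:A1},
\begin{equation}\label{eq:pA}
\|p(\bA)\|\le8Z^{124}Z^{50}\|p\|_*\le Z^{175}\|p\|_* .
\end{equation}
By~\eqref{eq:A2} we have $\|1\|_*\le Z^{11}$. So Lemma~\ref{lem:dd} and~\eqref{eq:A1} give, for $z\in\Lambda_\mu$,
\begin{equation}\label{eq:ddstar}
\|p[z,\cdot]\|_*\le h^{-1}\big(2Z^{50}\|1\|_*+1\big)\|p\|_*\le Z^{62}\|p\|_* .
\end{equation}

Define a linear map $\cV$ on $\cP_{d'}$ by $\cV\varphi_j=\bhV_j$, and let $E=\max_{p\ne0}\|\cV p\|_\Frob/\|p\|_*$. Define $\cF$ on $\cP_{d'-1}$ by $\cF f=\bA\cV f-\cV(tf)$. By~\eqref{eq:cond}, $\|\bhV_j\|_\Frob\le Z^2E$. Comparing~\eqref{eq:rec} with~\eqref{eq:run} multiplied by $\beta_{j+1}$, we obtain
\[
\|\cF\varphi_j\|_\Frob\le u\,(2+u+|\alpha_j|+|\beta_j|)\,Z^2E\le uZ^7E .
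\]
Using~\eqref{eq:cond} again,
\begin{equation}\label{eq:F}
\|\cF f\|_\Frob\le\sqrt{d_\ell}\,Z^3\cdot uZ^7E\,\|f\|_*\le uZ^{11}E\,\|f\|_* .
\end{equation}
We also have $\|\cV1-\bB\|_\Frob\le u\|\bB\|_\Frob$.

Apply $\cV$ to the identity $p(t)=p(z)+(t-z)p[z,t]$. This gives the following identity of polynomials in $z$:
\[
\cV p=p(z)\,\cV1+(\bA-z\bI)\,\cV(p[z,\cdot])-\cF(p[z,\cdot]).
\]
Now apply the linear map $\sum_jz^j\bF_j\mapsto\sum_j\bA^j\bF_j$. It fixes the left-hand side, sends the first term on the right to $p(\bA)\cV1$, and annihilates the second term. The image of the third term is bounded by Lemma~\ref{lem:cauchy} with $\epsilon=\mu$, together with~\eqref{eq:F} and~\eqref{eq:ddstar}. Since $8\mu^{-2}\le Z^{125}$, we find with~\eqref{eq:pA} that
\begin{equation}\label{eq:boot}
\|\cV p-p(\bA)\bB\|_\Frob\le\big(uZ^{175}\|\bB\|_\Frob+uZ^{198}E\big)\|p\|_* .
\end{equation}
By~\eqref{eq:pA} and~\eqref{eq:boot}, $E\le(1+u)Z^{175}\|\bB\|_\Frob+uZ^{198}E$, and so $E\le2Z^{175}\|\bB\|_\Frob$. Inserting this in~\eqref{eq:boot} yields
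\begin{equation}\label{eq:Vp}
\|\cV p-p(\bA)\bB\|_\Frob\le3uZ^{373}\|\bB\|_\Frob\|p\|_*\le3Z^{-27}\|\bB\|_\Frob\|p\|_* .
\end{equation}

Finally, $\sum_j|c_j|\|\bhV_j\|_\Frob\le Z^6E\|p\|_*$. The recursive sum differs from $\cV p$ by at most $2d_\ell u$ times this quantity, and $\cS p$ differs from $\bTheta\cV p$ by at most $u$ times it. Both errors are at most $Z^{-200}\|\bB\|_\Frob\|p\|_*$. With~\eqref{eq:Vp} this proves~\eqref{eq:eval}. It also proves~\eqref{eq:sk}, because the embedding gives $0.7\|\cV p\|_\Frob\le\|\bTheta\cV p\|_\Frob\le1.25\|\cV p\|_\Frob$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:double}]
Write $d=d_\ell$, $r=d-1$, $R=R_\ell$ and $\epsilon=\epsilon_\ell$. Since $\|\bG\|_\Frob\le Z$, inequality~\eqref{eq:sk} gives, for $f\in\cP_d$,
\begin{equation}\label{eq:skG}
0.7\,\|f(\bA)\bG\|_\Frob-Z^{-19}\|f\|_*\le n_1(f)\le1.25\,\|f(\bA)\bG\|_\Frob+Z^{-19}\|f\|_* .
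\end{equation}
Inequality~\eqref{eq:ddstar} is available, because its proof used only adaptedness.

\emph{Step 1: proof of~\eqref{eq:K1}.} Let $z\in\Lambda_\mu$ and $p\in\cP_d$, and take $\by$ from~\eqref{eq:adm}. From
\[
\by^*p(\bA)\bG=p(z)\,\by^*\bG+\by^*(\bA-z\bI)\,p[z,\bA]\,\bG
\]
we get
\[
Z^{-21}|p(z)|\le\|p(\bA)\bG\|_\Frob+2\mu\|p[z,\bA]\bG\|_\Frob .
\]
Each entry of $\cS(p[z,\cdot])$ is a polynomial in $z$ of degree less than $d$. Applying~\eqref{eq:A1} to each entry and summing the squares gives $n_1(p[z,\cdot])\le Z^{50}n_2(p)$. By~\eqref{eq:skG} and~\eqref{eq:ddstar},
\begin{align*}
Z^{-21}|p(z)|&\le2n_1(p)+2Z^{-19}\|p\|_*+4\mu\big(Z^{50}n_2(p)+Z^{-19}Z^{62}\|p\|_*\big)\\
&\le2n_1(p)+4\lambda n_2(p)+\lambda\|p\|_*\ \le\ 5N_0(p).
\end{align*}
Write $p(z+s)=\sum_{j<d}a_js^j$, and apply the last inequality to the $d$ translates of $p$ in~\eqref{eq:N}. The discrete Parseval identity gives $\sum_j|a_j|^2(2h)^{2j}\le25Z^{42}N(p)^2$. By the Cauchy--Schwarz inequality, $|p(z+s)|^2\le25dZ^{42}N(p)^2$ for $|s|\le2h$. Now~\eqref{eq:K1} follows from~\eqref{eq:kappa}.

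\emph{Step 2: proof of~\eqref{eq:K2}.} By~\eqref{eq:skG}, Lemma~\ref{lem:cauchy}, \eqref{eq:A2} and $\epsilon\ge h$,
\[
n_1(f)\le\big(10h^{-2}Z+Z^{-8}\big)\|f\|_{\Lambda_\epsilon}\le\tfrac12Z^3\|f\|_{\Lambda_\epsilon}.
\]
Let $M=\|p\|_{\Lambda_{\epsilon+h}}$. Lemma~\ref{lem:dd} gives $\|p[z_i,\cdot]\|_{\Lambda_\epsilon}\le(2M+|p(z_i)|)/h$. Hence
\[
n_2(p)\le\tfrac12Z^3h^{-1}\big(2M\|1\|_*+\|p\|_*\big)\le\tfrac12Z^3\cdot3h^{-1}Z^{11}M\le\tfrac12Z^{15}M .
\]
Thus $n_1(p)$ and $\lambda n_2(p)$ are at most $\frac12Z^3M$, and $\lambda\|p\|_*\le M$. It follows that $N_0(p)\le Z^3M$, and then $N(p)\le Z^3\|p\|_{\Lambda_{\epsilon+3h}}$. With~\eqref{eq:kappa} this proves~\eqref{eq:K2}.

\emph{Step 3: multiplication by $t$.} Let $f\in\cP_{d-1}$. Clearly $\|tf\|_*\le R\|f\|_*$. From~\eqref{eq:skG} and $\|\bA\|\le1$ we get $n_1(tf)\le2n_1(f)+\lambda\|f\|_*$. The identity $(tf)[z_i,\cdot]=f+z_if[z_i,\cdot]$ and the bound $\lambda\|1\|_*\le1$ give $\lambda n_2(tf)\le n_1(f)+R\lambda n_2(f)$. As $R\ge2$, the triangle inequality in $\mathbb R^3$ yields $N_0(tf)\le(R+1)N_0(f)$. The translate of $tf$ by $s$ is $(t+s)f(t+s)$, and $|s|=2h\le1$ in~\eqref{eq:N}. Therefore
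\begin{equation}\label{eq:mult}
N(tf)\le(R+2)N(f).
\end{equation}

\emph{Step 4: the zeros.} Let $P$ be as in~\eqref{eq:P}. By Markov's inequality, $\sum_j|\xi_j|^2\le Z^2/4$ except with probability $4d/Z^2$. In that case $N(P)\le3/2$, and $P=aq_r+g$ with $g\in\cP_r$ and $N(g)\le1/2\le|a|$. Let $z$ be a zero of $P$, and write $P=(t-z)f$ with $f\in\cP_r$. In the inner product of $N$, the polynomial $q_r$ is orthogonal to $\cP_r$, so
\[
a=\langle tf,q_r\rangle,\qquad zN(f)^2=\langle tf,f\rangle-\langle g,f\rangle .
\]
By~\eqref{eq:mult}, the first identity gives $N(g)\le|a|\le(R+2)N(f)$. The second then gives $|z|\le2(R+2)=R_{\ell+1}$.

Next we bound $P'$ from below at the zeros by a Kac--Rice computation. Since $q_0$ is a nonzero constant, $P=\widetilde P+\zeta$, where $\zeta=Z^{-1}q_0\xi_0$ is independent of $\widetilde P$ and has a density $\psi$. The polynomial $\widetilde P$ is almost surely nonconstant and has finitely many critical values, so the zeros of $P$ are almost surely simple. The change of variables $\zeta=-\widetilde P(z)$ has Jacobian $|P'(z)|^2$, and hence
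\[
\mathbb E\sum_{P(z)=0,\ |z|\le Z}\frac{\kappa(z)}{|P'(z)|^2}
=\int_{|z|\le Z}\kappa(z)\,\mathbb E\,\psi(-\widetilde P(z))\,\mathrm d^2z\ \le\ Z^4 .
\]
Indeed, $\mathbb E\,\psi(-\widetilde P(z))$ is the density at zero of $P(z)$. This is a Gaussian variable of variance $Z^{-2}\kappa(z)$, so its density is at most $Z^2/(\pi\kappa(z))$. By Markov's inequality, except with probability $Z^{-2}$, we have $|P'(z)|\ge Z^{-3}\kappa(z)^{1/2}$ at all zeros with $|z|\le Z$.

The same density bound gives $\mathbb P\big(|P(z)|<Z^{-2}\kappa(z)^{1/2}\big)\le Z^{-2}$ for each fixed $z$. By independence we may apply this to $P_2$ at the $r$ zeros of $P_1$, and conversely. Put $\Omega=P_1P_2$. Except with probability $2(4d+1+r)/Z^2\le1/Z$, we obtain
\begin{equation}\label{eq:Omega}
|z_i'|\le R_{\ell+1},\qquad |\Omega'(z_i')|\ge Z^{-5}\kappa(z_i'),\qquad |\Omega(z)|\le\tfrac94\kappa(z)\quad\text{for all }z\in\CC .
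\end{equation}
In particular the $2r$ new nodes are distinct.

\emph{Step 5: the new grid is adapted.} Let $\|\cdot\|_*'$ be the new grid norm and let $p\in\cP_{2r}$. By~\eqref{eq:K1} and~\eqref{eq:Omega}, $|\Omega|\le\frac94Z^{43}$ on $\Lambda_\mu+D_{2h}$. For $z\in\Lambda_\mu+D_h$, Lemma~\ref{lem:dd} gives $|\Omega[z,z_i']|\le\frac92Z^{43}/h\le Z^{44}$. By Lagrange interpolation,
\[
|p(z)|=\Big|\sum_i\frac{p(z_i')}{\Omega'(z_i')}\,\Omega[z,z_i']\Big|
\le Z^{49}\sum_i\frac{|p(z_i')|}{\kappa(z_i')}\le Z^{50}\|p\|_*' .
\]
This is~\eqref{eq:A1} at level $\ell+1$. By~\eqref{eq:K2}, Lemma~\ref{lem:square} applies with $K=\Lambda_{\epsilon+3h}$ and $U=Z^3\kappa^{1/2}$. Since $K+D_h\subset\Lambda_{\epsilon_{\ell+1}}$, it gives
\[
\|p\|_*'\le\sqrt{2r}\,(4r/h)^2Z^6\|p\|_{\Lambda_{\epsilon_{\ell+1}}}\le Z^{11}\|p\|_{\Lambda_{\epsilon_{\ell+1}}} .
\]
This is~\eqref{eq:A2} at level $\ell+1$.
\end{proof}

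\begin{proof}[Proof of Theorem~\ref{thm:basis}]
We first show that $\bG$ is admissible with probability at least $1-1/Z$. Take a maximal $\mu$-separated subset of $\Lambda_\mu$. By comparing areas, it has at most $16\mu^{-2}=16Z^{124}$ points. For each such point $z_0$ fix a unit vector $\by$ with $\|\by^*(\bA-z_0\bI)\|\le\mu$. The vector $\by^*\bG$ is standard Gaussian in $\CC^3$, so
\[
\mathbb P\big(\|\by^*\bG\|<Z^{-21}\big)\le Z^{-126}/6 .
\]
This is where three columns are used. Every $z\in\Lambda_\mu$ is within $\mu$ of some $z_0$, so~\eqref{eq:adm} holds for all $z\in\Lambda_\mu$ except with probability $3Z^{-2}$. Also $\mathbb P(\|\bG\|_\Frob>Z)\le3n/Z^2$. The two probabilities sum to at most $1/Z$.

The initial grid is adapted at level $0$. Indeed, for $p\in\cP_3$ the Parseval identity gives $\|p\|_{D_2}\le\sqrt7\,\|p\|_*$, which implies~\eqref{eq:A1}. The set $\Lambda_{\epsilon_0}=\Lambda_h$ contains a disc of radius $h$ about an eigenvalue, and the nodes are within distance $2$ of its center. Hence $\|p\|_*\le\sqrt3\,(2/h)^2\|p\|_{\Lambda_h}$, which implies~\eqref{eq:A2}.

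Suppose that $\bG$ is admissible and that the grid at the start of round $\ell$ is adapted, and condition on the past. By Proposition~\ref{prop:rec}, \eqref{eq:cond} fails with probability at most $1/Z$. The $3d_\ell\le6m$ computed columns do not depend on the new $\bTheta$, so their span fails to be embedded with probability at most $\delta/(2m)$. If neither failure occurs, Proposition~\ref{prop:round} gives~\eqref{eq:sk}. Proposition~\ref{prop:double} then gives an adapted grid at level $\ell+1$, except with probability $1/Z$. Including step~5, the total failure probability is at most
\[
\frac{2L+2}Z+\frac{L\delta}{2m}\le\frac\delta2+\frac{(m-1)\delta}{2m}=\delta-\frac\delta{2m}.
\]
The two displayed bounds of the theorem follow from~\eqref{eq:cond}, \eqref{eq:eval} and~\eqref{eq:A2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gmres}]
Algorithm~\ref{alg:RD} performs $3\sum_{\ell<L}(2^\ell+1)=3(m-1)+3L$ products, and the two runs on $\bb$ perform $2m-1$. There is one reduction per round and one in step~2. Only $\bG$, $\bb$, $\bhx$ and a fixed number of blocks of~\eqref{eq:run} are stored.

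With probability at least $1-\delta$, the event of Theorem~\ref{thm:basis} occurs and the last sketch embeds the vectors computed in step~2. Then~\eqref{eq:sk} holds on $\cP_{m+1}$ for $\bB=\bb$. Moreover, \eqref{eq:eval} holds for the run in step~4, whether or not it repeats the rounding errors of step~2. Since $\|1\|_*\le Z^{11}$, we have $\frac12\|\bb\|\le\|\cS1\|\le2\|\bb\|$.

Let $f$ be the minimizer in step~3, and let $p_f=1-tf$. Then
\[
\|\cS p_f\|\le J(f),\qquad \|\bb\|\,\|f\|_*\le2Z^{15}J(f),\qquad \|p_f\|_*\le Z^{11}+Z\|f\|_* .
\]
By~\eqref{eq:eval} and the lower bound in~\eqref{eq:sk},
\begin{align}
\|\bb-\bA\bhx\|&\le\|p_f(\bA)\bb\|+Z^{-20}\|\bb\|\|f\|_*\notag\\
&\le\tfrac1{0.7}\big(J(f)+Z^{-9}\|\bb\|+2Z^{-4}J(f)\big)+2Z^{-5}J(f)\ \le\ 1.5\,J(f)+2Z^{-9}\|\bb\| .\label{eq:res}
\end{align}

Now let $p$ have degree at most $m$ and $p(0)=1$, and put $M=\|p\|_{\Lambda_\eta}$. Then $p=1-tg$ with $g=-p[0,\cdot]\in\cP_m$. Since $\epsilon_L+h\le\eta$, Lemma~\ref{lem:dd} gives $\|g\|_{\Lambda_{\epsilon_L}}\le(2M+1)/h\le Z(1+M)/5$. By~\eqref{eq:A2}, $\|g\|_*\le Z^{12}(1+M)/5$ and $\|p\|_*\le Z^{11}M$. The upper bound in~\eqref{eq:sk} yields
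\[
J(f)\le J(g)\le\|\cS p\|+2Z^{-15}\|\bb\|\|g\|_*\le1.25\,\|p(\bA)\bb\|+Z^{-3}(1+M)\|\bb\| .
\]
Inserting this in~\eqref{eq:res}, we obtain
\[
\|\bb-\bA\bhx\|\le1.875\,\|p(\bA)\bb\|+2Z^{-3}(1+M)\|\bb\| ,
\]
and $2Z^{-3}\le\tau$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

We have shown that the pseudospectral and field-of-values bounds for GMRES can be attained, up to a factor of two and a prescribed tolerance, without storing or orthogonalizing a Krylov basis. A bounded number of long vectors and $\log_2m+1$ global reductions suffice. Rounding errors in the long vectors cannot cause a near-breakdown, because the Lanczos-type coefficients are computed on the small grid with fresh randomness. They cannot spoil the embedding property either, because each sketch is independent of the vectors to which it is applied.

The result establishes what is possible rather than providing a tuned solver, and we report no numerical experiments. The exponents in~\eqref{eq:param} and in Assumptions~\ref{ass} would have to be reduced greatly before the guarantee applies to double precision. We have also not estimated the precision needed for the small computations. Finally, we do not know whether the number of reductions can be lowered below $\log m$ for general matrices at logarithmic precision.

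\end{document}
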